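# The fairness capacity of candidate screening under multiple tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An employer who screens candidates with noisy tests may be required to give everyone the same number of tests, to apply a single decision rule, and to have the same error rates in every group. Cohen, Lipton and Mansour proved that threshold rules cannot meet these demands when two groups differ in noise. We study when an arbitrary rule can. We show that a test which errs with probability $(1-\sigma)/2$ has a *fairness capacity* $C(\sigma)$, measured in groups per test. It equals $1-\sqrt{1-\sigma^2}$ for $\sigma\le 1/\sqrt2$ and $1-1/(2\sigma)$ otherwise. Below capacity, all three demands can be met exactly with exponentially small error, and we find the optimal exponent. Above capacity, every rule that meets them is exponentially close to hiring at random. We then let the number of tests be drawn by a lottery that ignores the candidate. Such a lottery permits an informative rule that is exactly fair on a whole interval of noise levels if and only if an explicit series converges.

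## 1 Introduction

Suppose that a firm gives each applicant $\tau$ pass/fail tests, and that the tests are more reliable for some groups than for others. A regulator makes three demands. Everyone must take the same number of tests. Everyone's results must be judged by the same rule. And the chance of being hired must depend only on skill, so that all groups have the same false positive rate and the same false negative rate.

Cohen, Lipton and Mansour [7] introduced this model and identified a conflict among the three demands. Their impossibility theorem concerns two groups and threshold rules, which hire whoever passes enough tests.

Other rules can escape the conflict. Let the tests err with probability $1/7$ in one group and $2/7$ in the other, and give three tests. Hire after exactly two passes, reject after exactly one, and toss a coin otherwise. In both groups, skilled candidates are hired with probability $\frac12+\frac{45}{343}$ and unskilled candidates with probability $\frac12-\frac{45}{343}$. This rule is fair but inaccurate. It leaves open whether the conflict comes from thresholds or from screening itself.

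We show that the answer depends on the ratio of the number of groups $k$ to the number of tests $\tau$, and that it changes abruptly. Say that a group has *level* $\sigma$ if its tests err with probability $(1-\sigma)/2$, and define

$$
C(\sigma)=\begin{cases}1-\sqrt{1-\sigma^2},&\sigma\le 1/\sqrt2,\\ 1-\dfrac1{2\sigma},&\sigma\ge 1/\sqrt2.\end{cases}\tag{1}
$$

Let $\tau\to\infty$ with $k/\tau\to\kappa$. Our main result, Theorem 4, has two parts.

- If $\kappa<C(\sigma)$, then for *every* set of $k$ levels that are at least $\sigma$, some rule meets all three demands with exponentially small error. We compute the best exponent that can be guaranteed.
- If $\kappa>C(\sigma)$, then for *every* set of $k$ distinct levels that are at most $\sigma$, each rule that meets the demands hires skilled and unskilled candidates with exponentially close probabilities.

Each additional noise level therefore costs $1/C(\sigma)$ tests per candidate, even for an employer who is content with very low accuracy. For $\sigma\le1/\sqrt2$, the capacity is the squared Hellinger distance between one test result of a skilled candidate and one of an unskilled candidate.

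We then turn to a continuum of levels, which no fixed number of tests can serve exactly. We determine the order of the cost of approximate equality, and we characterize the random numbers of tests that permit exact equality.

### 1.1 Related work

Group-dependent noise as a source of discrimination goes back to Phelps [22] and Aigner and Cain [1]. Emelianov et al. [10] and Garg, Li and Monachou [11] study its effect on selection and admissions. Our notion of equal outcomes is the equalized odds criterion of Hardt, Price and Srebro [12], whose post-processing method uses group membership. The closest work is [7, Theorem 11], described above. We know of no earlier sharp bound on the number of groups that one rule can equalize.

In statistics, a fair rule is a test whose power does not depend on a nuisance parameter. Dantzig [8] and Stein [24] studied such tests for a normal mean with unknown variance. Prescribing an acceptance probability for an unknown coin is the Bernoulli factory problem of Keane and O'Brien [16]. Their theorem already yields exactly fair rules when the number of tests is random and unrestricted. Nacu and Peres [19] showed that exponential tails force analyticity, and Holtz, Nazarov and Peres [13] related polynomial tails to smoothness. Theorem 8 locates the boundary for fairness, which lies between these two regimes.

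Our proofs borrow several ideas. Counting sign changes to describe extremal rules is classical [15]. Polynomial duality on the binomial distribution is standard in the study of limited independence [2, 21]. Discrete extremal polynomials are governed by the constrained equilibrium measures of Rakhmanov [23] and Dragnev and Saff [9]. Writing such measures as mixtures of arcsine laws follows [4, 18]. We construct and verify the measure that we need directly. The lottery theorem uses a uniqueness theorem of Beurling [3, 17], a construction in the style of Ingham [14], and a coefficient bound of Vinayak et al. [25].

## 2 The Bernoulli Model

We use the model of [7]. A candidate is either *skilled* or *unskilled*, and belongs to one of $k$ groups. Given skill and group, the $\tau$ test results are independent. In group $g$, each result disagrees with the candidate's skill with probability $\eta_g=(1-\sigma_g)/2$. Groups with equal noise can be merged, so we assume
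$$0<\sigma_1<\dots<\sigma_k<1.$$

A *policy* $\pi$ maps the $\tau$ results to a probability of acceptance. It may be designed with knowledge of the levels, but it does not see the candidate's group.

If $S_\tau$ tests are passed, the candidate's *score* is
$$X=\frac{2S_\tau-\tau}{\tau}\in\mathcal X=\{-1,\,-1+\tfrac2\tau,\,\dots,\,1\}.$$
The score is a sufficient statistic, so we regard a policy as a function $\pi:\mathcal X\to[0,1]$.

Let $w_z$ be the law of $X$ when each test is passed with probability $(1+z)/2$. For $\psi:\mathcal X\to\mathbb R$, put
$$F_\psi(z)=\sum_{x\in\mathcal X}\psi(x)w_z(x).$$
This is a polynomial in $z$ of degree at most $\tau$. The rates in group $g$ are
$$\mathrm{TPR}_g=F_\pi(\sigma_g),\qquad \mathrm{FNR}_g=1-F_\pi(\sigma_g),\qquad \mathrm{FPR}_g=F_\pi(-\sigma_g).$$
A policy is *fair* if these rates do not depend on $g$. A fair policy is *informative* if $\mathrm{TPR}>\mathrm{FPR}$.

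**Loss.** The least error of a fair policy is
$$\delta_\tau(\sigma_1,\dots,\sigma_k)=\min_{\pi\text{ fair}}\frac{\mathrm{FPR}+\mathrm{FNR}}2 .$$
Hiring at random gives $1/2$. Replacing $\pi(x)$ by $(\pi(x)+1-\pi(-x))/2$ shows that the minimum is attained with $\mathrm{FPR}=\mathrm{FNR}$. Since a test can be ignored, $\delta_\tau$ is nonincreasing in $\tau$. All logarithms are natural.

## 3 Analysis of the Bernoulli Model with Many Groups

We first describe the best fair policy and then compute its performance. Proofs are in the appendix.

### 3.1 The Optimal Fair Policy

The number of *reversals* of a policy is the number of sign changes among its nonzero consecutive differences. A threshold policy has none, so the next theorem explains why thresholds fail already for two groups.

**Theorem 1.** *An informative fair policy exists if and only if $2k\le\tau+1$. In that case, every informative fair policy has at least $2k-2$ reversals. Every optimal fair policy has exactly $2k-2$ reversals and randomizes at no more than $2k-1$ scores.*

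Improving one group's tests moves that group further from the noisier groups, which might seem to make equal outcomes more costly. It never does.

**Theorem 2 (Monotonicity).** *If two strictly increasing sequences of levels satisfy $\sigma_g\le\sigma'_g$ for all $g$, then $\delta_\tau(\sigma'_1,\dots,\sigma'_k)\le\delta_\tau(\sigma_1,\dots,\sigma_k)$.*

The optimal error also has a dual description. Write $\check f(x)=f(-x)$ and $\|f\|_1=\sum_x|f(x)|$.

**Lemma 3.** *Let $\mathcal W=\operatorname{span}(w_{\sigma_1},\dots,w_{\sigma_k})$. Then*
$$\delta_\tau(\sigma_1,\dots,\sigma_k)=\frac12-\frac14\min\Big\{\|f-\check f\|_1:\ f\in\mathcal W,\ \sum_xf(x)=1\Big\}.$$

A fair policy has the same acceptance rate on every *signed* mixture of the skilled groups with total weight one. With enough groups, such a mixture can resemble its mirror image, which is a signed mixture of the unskilled groups. This is the source of the impossibility.

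### 3.2 The Fairness Capacity

For $\sigma\in(0,1)$, define
$$\delta^{\ge}(\tau,k,\sigma)=\sup_{\sigma\le\sigma_1<\dots<\sigma_k<1}\delta_\tau,\qquad\quad \delta^{\le}(\tau,k,\sigma)=\inf_{0<\sigma_1<\dots<\sigma_k\le\sigma}\delta_\tau .$$
The first error can be guaranteed for any $k$ groups of level at least $\sigma$. The second cannot be beaten for any $k$ groups of level at most $\sigma$. By Theorem 2, $\delta^{\ge}\le\delta^{\le}$.

For $u\in[0,1]$, define an interval $[\alpha_u,\beta_u]$ by

$$
\begin{aligned}
\alpha_u,\ \beta_u&=\sigma(1-u)\mp\sqrt{(1-\sigma^2)\,u(2-u)} &&\text{if }u\le1-\sigma,\\
\alpha_u&=2\sigma(1-u)-1,\qquad \beta_u=\frac{2(1-u)}{\sigma}-1&&\text{if }u\ge1-\sigma.
\end{aligned}
$$

Informally, $\alpha_u$ is the lowest score at which a signed mixture of $u\tau$ skilled groups of level near $\sigma$ can concentrate. It decreases strictly from $\sigma$ to $-1$, and it vanishes at $u=C(\sigma)$. For $0\le\kappa\le C(\sigma)$, let
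$$J(\kappa,\sigma)=\int_\kappa^{C(\sigma)}\operatorname{arcosh}\frac{\beta_u+\alpha_u}{\beta_u-\alpha_u}\,du .$$

**Theorem 4 (Fairness capacity).** *Fix $\sigma\in(0,1)$, and let $\tau\to\infty$ with $k/\tau\to\kappa$. Let $\delta$ denote either $\delta^{\ge}(\tau,k,\sigma)$ or $\delta^{\le}(\tau,k,\sigma)$.*

1. *If $\kappa<C(\sigma)$, then $\delta=\exp\big(-\tau J(\kappa,\sigma)+o(\tau)\big)$, and $J(\kappa,\sigma)>0$.*
2. *If $\kappa>C(\sigma)$, then $\delta\ge\frac12-e^{-c\tau}$ for some $c=c(\kappa,\sigma)>0$ and all large $\tau$.*

The exponent starts at $J(0,\sigma)=-\frac12\log(1-\sigma^2)$, which is the Chernoff exponent [5] of the majority rule for one group. It falls to zero at capacity. For $\sigma\le1/\sqrt2$ and $0<\kappa\le C(\sigma)$, the integral evaluates to
$$J(\kappa,\sigma)=(1-\kappa)\operatorname{artanh}\frac{r}{1-\kappa}-\operatorname{artanh}r,\qquad r=\sqrt{1-\frac{\kappa(2-\kappa)}{\sigma^2}} .$$

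**Corollary 5.** *Fix $\sigma\in(0,1)$ and $\delta\in(0,1/2)$. As $k\to\infty$, the least number of tests that allows a fair policy with error at most $\delta$, for every $k$ groups of level at least $\sigma$, is $(1+o(1))\,k/C(\sigma)$.*

The leading term does not depend on $\delta$. It is about $17.5$ tests per group when $\eta=1/3$, and $8/3$ tests per group when $\eta=1/10$.

We also give bounds that hold for every $k$ and $\tau$.

**Theorem 6.** *For $\sigma\le1/2$,*
$$\frac12-\Big(\frac{e\,\tau\arcsin^2\sigma}{k}\Big)^{k/2}\le\delta^{\ge}(\tau,k,\sigma)\le\delta^{\le}(\tau,k,\sigma)\le 6^{k-1}e^{-\tau\sigma^2/4}.$$
*For $\sigma\le 1/2$ and $\delta\le1/8$, the number of tests in Corollary 5 is $\Theta\big((k+\log(1/\delta))/\sigma^2\big)$, with absolute constants.*

## 4 Fairness Considerations for a Continuum of Groups

Noise may vary from one person to the next, or the employer may know only its range. The employer then needs fairness on an interval of levels. By Theorem 1, no informative policy with a fixed number of tests provides it. We consider two relaxations.

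**Approximately equal outcomes.** By Hoeffding's inequality, the majority rule keeps both error rates below $\gamma$ at all levels above $\sigma$ once $\tau\ge2\sigma^{-2}\log(1/\gamma)$. The rates then differ by at most $\gamma$ simply because they are all small. Up to a constant factor, no policy with $\mathrm{TPR}-\mathrm{FPR}$ bounded away from zero achieves a small disparity with fewer tests.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma\le1/2$. If each of the two error rates of a policy varies by at most $\gamma$ over the levels in $[\sigma,2\sigma)$, then at level $\sigma$,*
$$\mathrm{TPR}-\mathrm{FPR}\le2\gamma^{c_0}e^{3\tau\sigma^2}.$$

**A lottery for the number of tests.** Now let $\tau\ge1$ be a finite random integer, drawn independently of the candidate and of all test results. A policy specifies a decision rule for each value of $\tau$. One draw may be used for the entire pool, in which case all candidates still take the same number of tests. Error rates are averaged over the draw.

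**Theorem 8 (Lottery dichotomy).** *Let*
$$\Sigma=\sum_{n\ge1}n^{-3/2}\sqrt{\log\frac1{\Pr[\tau\ge n]}}\ \in[0,\infty].$$

1. *If $\Sigma<\infty$, then for every $\sigma\in(0,1)$ there is an informative policy that is exactly fair for all levels in $[\sigma,1)$.*
2. *If $\Sigma=\infty$, and a policy has a constant false negative rate or a constant false positive rate on some open interval of levels, then it accepts all candidates with the same probability, regardless of skill and level.*

Bounded, Poisson and geometric lotteries all fall under the second part. If $\Pr[\tau\ge n]=\exp(-n/\log^a n)$ for large $n$, informative fair screening is possible exactly when $a>2$.

## 5 Discussion and Future Work

The conflict identified in [7] holds for all decision rules once the number of groups exceeds the capacity of the tests. Below capacity it can be avoided, and $J$ measures the accuracy that remains.

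Avoiding it has a second cost. By Theorem 1, an informative policy that is fair to two or more groups must sometimes prefer a lower score to a higher one. Our model assumes that candidates do not manipulate their results, and it would be useful to know what survives when they can.

Three further questions remain. For a given profile of widely spread levels, Theorem 4 places the transition between $C(\sigma_1)$ and $C(\sigma_k)$, but does not locate it within that range. We have not determined the best constants in Theorem 7. Finally, we do not know the capacity of tests with more than two outcomes.

## A Proofs

We use two elementary facts throughout.

**Sign changes.** Write $\psi_s$ for the value of $\psi$ at $s$ passes. With $t=(1+z)/(1-z)$,
$$F_\psi(z)=(1+t)^{-\tau}\sum_{s=0}^\tau\psi_s\binom\tau s t^s.\tag{2}$$
Let $\psi\ne0$. By Descartes' rule, the number of zeros of $F_\psi$ in $(-1,1)$, counted with multiplicity, is at most the number of sign changes of $\psi$. Near $z=1$, $F_\psi$ has the sign of the last nonzero entry of $\psi$.

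The derivative $F_\psi'$ is $\tau/2$ times the polynomial (2) for $\tau-1$ tests and the sequence $\psi_{s+1}-\psi_s$, so the same statements apply to it. Descartes' rule also shows that every square matrix $(w_{z_i}(x_l))$ with distinct $z_i\in(-1,1)$ and distinct $x_l\in\mathcal X$ is nonsingular.

**Growth.** For complex $\theta$ we have $|1\pm\sin\theta|=\cosh(\operatorname{Im}\theta)\pm\sin(\operatorname{Re}\theta)$. Hence, if $|\psi|\le1$,
$$|F_\psi(\sin\theta)|\le\Big(\frac{|1+\sin\theta|+|1-\sin\theta|}2\Big)^\tau=\cosh^\tau(\operatorname{Im}\theta)\le e^{\tau(\operatorname{Im}\theta)^2/2}.\tag{3}$$

### A.1 Proofs from Section 3.1

It is convenient to allow arbitrary nodes $-1<z_1<\dots<z_{2k}<1$. Let $A(z)$ be the maximum of $b-a$ over policies satisfying
$$F_\pi(z_i)=a\quad(i\le k),\qquad F_\pi(z_i)=b\quad(i>k).\tag{4}$$
For the nodes $\pm\sigma_g$ we have $A=1-2\delta_\tau$. Linear programming duality gives
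$$A(z)=\min\Big\{\sum_xf(x)^+:\ f=\sum_i\nu_iw_{z_i},\ \ \sum_{i>k}\nu_i=1,\ \ \sum_{i\le k}\nu_i=-1\Big\}.\tag{5}$$
For any optimal $\pi$ and $f$, complementary slackness gives $\pi=1$ where $f>0$ and $\pi=0$ where $f<0$.

*Proof of Lemma 3.* The function in (5) has the form $f_1-\check f_2$, where $f_1,f_2\in\mathcal W$ each sum to $1$. Its sum is zero, so the objective equals $\frac12\|f_1-\check f_2\|_1$. By reflection, exchanging $f_1$ and $f_2$ preserves this value. By convexity, replacing both by their average does not increase it. ∎

*Proof of Theorem 1.* We argue for general nodes. Under (4), Rolle's theorem gives a zero of $F_\pi'$ in each of the $2k-2$ gaps $(z_i,z_{i+1})$ with $i\ne k$. If $2k>\tau+1$, this exceeds $\tau-1$, so $F_\pi$ is constant and $A=0$.

Suppose that $2k\le\tau+1$. The $w_{z_i}$ are linearly independent, so a small perturbation of $\pi\equiv1/2$ satisfies (4) with $b>a$. By Descartes' rule, every nonconstant $\pi$ satisfying (4) has at least $2k-2$ reversals.

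Let $\pi$ and $f=\sum_i\nu_iw_{z_i}$ be optimal, and suppose that $\pi$ has $m-2$ reversals. There are scores $p_1<\dots<p_m$ along which $\pi$ strictly rises and falls in turn. At a peak of this sequence $\pi>0$, so $f\ge0$. At a valley $\pi<1$, so $f\le0$.

If $m>2k$, choose $\psi\ne0$ supported on $p_1,\dots,p_{2k+1}$ with $F_\psi(z_i)=0$ for all $i$. By Descartes' rule, $\psi$ strictly alternates in sign on these points. All terms in
$$\sum_l\psi(p_l)f(p_l)=\sum_i\nu_iF_\psi(z_i)=0$$
then have the same weak sign on the left, so $f$ vanishes at $2k+1$ scores. Nonsingularity forces $\nu=0$, a contradiction. Hence $m=2k$.

Nonsingularity also shows that $f$ has at most $2k-1$ zeros. Only at those scores can $\pi$ randomize. ∎

*Proof of Theorem 2.* We may assume $2k\le\tau+1$. Keep the notation of the previous proof, and put $z_{2k+1}=1$. We claim that for $j>k$,
$$(-1)^{j-k-1}(F_\pi-b)>0\ \text{ on }(z_j,z_{j+1}),\qquad\quad(-1)^{j-k-1}\nu_j\ge0.\tag{6}$$

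Since $\pi$ has exactly $2k-2$ reversals, the zeros of $F_\pi'$ given by Rolle's theorem are simple, and there are no others in $(-1,1)$. As $b>a$, we have $F_\pi'>0$ on $[z_k,z_{k+1}]$. The first inequality in (6) follows.

It also follows that $F_\pi'$ has sign $(-1)^{k-1}$ near $1$. So $p_{2k}$ is a peak exactly when $k$ is odd, and $(-1)^{l-k-1}f(p_l)\ge0$ for every $l$.

Choose $\psi$ supported on $p_1,\dots,p_{2k}$ with $F_\psi(z_j)=1$ and $F_\psi(z_i)=0$ for $i\ne j$. By Descartes' rule, $\psi$ strictly alternates, and these $2k-1$ zeros are simple and are the only ones. Thus $F_\psi$ has sign $(-1)^{2k-j}$ near $1$, and $\psi(p_l)$ has sign $(-1)^{l-j}$. Since $\nu_j=\sum_l\psi(p_l)f(p_l)$, the second inequality in (6) follows.

Now move one node $z_j$ with $j>k$ to a point $z_j'\in(z_j,z_{j+1})$, and leave the others fixed. Let $\pi$ be optimal for the old nodes, and let $f'=\sum_i\nu_i'w_{z_i'}$ be optimal in (5) for the new ones. Applying (6) to both sets of nodes,
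$$A(z')\ge\sum_x\pi(x)f'(x)=\sum_i\nu_i'F_\pi(z_i')=b-a+\nu_j'\big(F_\pi(z_j')-b\big)\ge A(z).$$
By reflection, moving a node with $j\le k$ to the left cannot decrease $A$ either. We pass from $\pm\sigma_g$ to $\pm\sigma_g'$ by such moves, starting with the outermost nodes. ∎

### A.2 Proofs from Section 3.2

Fix $\sigma\in(0,1)$. We first reduce the problem to polynomials. We then construct a distribution of polynomial zeros that gives matching upper and lower bounds.

Let
$$\mathcal V=\{P\,w_\sigma:\ P\text{ a real polynomial of degree less than }k\}.$$
For a space $\mathcal U$ of functions on $\mathcal X$, let
$$\Delta(\mathcal U)=\max_{0\ne f\in\mathcal U}\frac{\sum_{x\le0}|f(x)|}{\|f\|_1}.$$

**Lemma 9.** *Let $k\le\tau+1$. For every $f\in\mathcal V$ with $\sum_xf(x)=1$,*
$$\tfrac12-\tfrac14\|f-\check f\|_1\le\delta^{\ge}\le\delta^{\le}\le\Delta(\mathcal V).$$

*Proof.* As a function of $x$, $w_z(x)$ is proportional to $w_\sigma(x)e^{hx}$, where $h=\tau(\operatorname{artanh}z-\operatorname{artanh}\sigma)$. Keep $\tau$ fixed and let $k$ distinct levels tend to $\sigma$. The divided differences of $h\mapsto e^{hx}$ tend to $x^j/j!$ for $0\le j<k$. Thus a basis of $\mathcal W$ tends to a basis of $\mathcal V$.

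Let the levels approach $\sigma$ from above. The given $f$ is a limit of elements of $\mathcal W$ that sum to $1$, so Lemma 3 gives the first inequality. The second follows from Theorem 2.

For the third, every $f\in\mathcal W$ satisfies
$$\tfrac12\|f-\check f\|_1=\sum_{x>0}|f(x)-f(-x)|\ge(1-2\Delta(\mathcal W))\|f\|_1 .$$
A function that sums to $1$ has $\|f\|_1\ge1$. So Lemma 3 gives $\delta_\tau\le\Delta(\mathcal W)$ when $\Delta(\mathcal W)\le1/2$, and this bound is trivial otherwise. As the levels approach $\sigma$ from below, $\Delta(\mathcal W)\to\Delta(\mathcal V)$. ∎

Define
$$D(x)=\frac{1+x}2\log\frac{1+x}{1+\sigma}+\frac{1-x}2\log\frac{1-x}{1-\sigma}.$$
Then $D(\sigma)=0$, $D'(x)=\operatorname{artanh}x-\operatorname{artanh}\sigma$ and $D''\ge1$. The method of types [6, Chapter 11] gives
$$(\tau+1)^{-1}e^{-\tau D(x)}\le w_\sigma(x)\le e^{-\tau D(x)}.\tag{7}$$

**Lemma 10.** *We have $J(0,\sigma)=D(0)$. For each $\kappa\in(0,C(\sigma))$ there are a constant $L$ and a measure $\mu$ on $[\alpha_\kappa,1]$, of mass $\kappa$ and with density $m\le1/2$, such that the function*
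$$U(x)=\int\log|x-y|\,d\mu(y)-D(x)-L$$
*is continuous on $[-1,1]$ and has the following properties.*

1. *On $(-1,1)$, $U\ge0$ where $m>0$, and $U\le0$ where $m<1/2$.*
2. *On $(-1,\alpha_\kappa)$, $U$ is increasing and $U''\le-1$. Also $U(\alpha_\kappa)=0$.*
3. *$U(0)=-J(\kappa,\sigma)$, and $U'(0)\to0$ as $\kappa\uparrow C(\sigma)$.*

*Proof.* For $x\in(-1,1)$, put
$$
H_u(x)=\begin{cases}\dfrac{(1-u-\sigma x)^2}{(1-\sigma^2)(1-x^2)},&0\le u\le1-\sigma,\\[3mm] \dfrac{2\sigma(1-u)-\sigma^2(1+x)}{(1-\sigma^2)(1+x)},&1-\sigma\le u\le1.\end{cases}
$$
This is continuous and strictly decreasing in $u$, with $H_0(x)=\cosh^2D'(x)\ge1$ and $H_1(x)<0$. In the first range of $u$,
$$H_u-1=\frac{(x-\alpha_u)(x-\beta_u)}{(1-\sigma^2)(1-x^2)}.$$
In the second range,
$$H_u=\frac{\sigma^2(\beta_u-x)}{(1-\sigma^2)(1+x)},\qquad H_u-1=\frac{\alpha_u-x}{(1-\sigma^2)(1+x)}.$$
In both ranges it follows that $x\in[\alpha_u,\beta_u]$ if and only if $0\le H_u(x)\le1$, and that
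$$(\partial_uH_u)^2\,(x-\alpha_u)(x-\beta_u)=4H_u(H_u-1).\tag{8}$$

Let $\mu_u$ be the arcsine law on $[\alpha_u,\beta_u]$, with density $1/\big(\pi\sqrt{(x-\alpha_u)(\beta_u-x)}\big)$. Set $\mu=\int_0^\kappa\mu_u\,du$. Let $\bar H$ be the point of $[0,1]$ nearest to $H_\kappa(x)$. By (8), the density of $\mu$ is
$$m(x)=\frac1{2\pi}\int_{\bar H}^1\frac{dH}{\sqrt{H(1-H)}}=\frac1\pi\arccos\sqrt{\bar H}\le\frac12 .$$
Thus $m>0$ exactly where $H_\kappa<1$, and $m<1/2$ exactly where $H_\kappa>0$. Since $m$ is bounded, $U$ is continuous.

The logarithmic potential of the arcsine law is
$$\int\log|x-y|\,d\mu_u(y)=\log\frac{\beta_u-\alpha_u}4+g_u(x).$$
Here $g_u=0$ on $[\alpha_u,\beta_u]$, and outside this interval
$$g_u(x)=\operatorname{arcosh}\frac{|2x-\alpha_u-\beta_u|}{\beta_u-\alpha_u},\qquad |g_u'(x)|=\frac1{\sqrt{(x-\alpha_u)(x-\beta_u)}}.$$
Take $L=\int_0^\kappa\log\frac{\beta_u-\alpha_u}4\,du$, so that $U=\int_0^\kappa g_u\,du-D$.

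We next express $D$ through the functions $g_u$. The set $\{y:H_u(y)>1\}$ is $(-1,\alpha_u)\cup(\beta_u,1)$ in the first range, where $\alpha_u\le\sigma\le\beta_u$. It is $(-1,\alpha_u)$ in the second range, where $\alpha_u<\sigma$. So if $I$ is the interval between $x$ and $\sigma$,
$$g_u(x)\,\mathbb I[H_u(x)>1]=\int_I\frac{\mathbb I[H_u(y)>1]}{\sqrt{(y-\alpha_u)(y-\beta_u)}}\,dy.$$
Integrate over $u\in[v,1]$. Tonelli's theorem and (8) give
$$\int_v^1g_u(x)\,\mathbb I[H_u(x)>1]\,du=\int_I\operatorname{arcosh}\sqrt{\max(H_v(y),1)}\,dy.\tag{9}$$
For $v=0$, the right side is $\int_I|D'(y)|\,dy=D(x)$.

Let $u(x)$ solve $H_u(x)=1$. We have shown that $D(x)=\int_0^{u(x)}g_u(x)\,du$. Therefore
$$U(x)=\int_{u(x)}^\kappa g_u(x)\,du,$$
where the integral is signed. It is nonpositive if $H_\kappa(x)>1$ and nonnegative if $H_\kappa(x)<0$. It is zero if $0\le H_\kappa(x)\le1$, because then $x\in[\alpha_u,\beta_u]$ for all $u\in[u(x),\kappa]$. This proves property 1 and gives $U(\alpha_\kappa)=0$. Since $u(0)=C(\sigma)$, we also get $D(0)=J(0,\sigma)$ and $U(0)=-J(\kappa,\sigma)$.

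For $x<\alpha_\kappa$, equation (9) with $v=\kappa$ gives
$$U(x)=-\int_x^{\alpha_\kappa}\operatorname{arcosh}\sqrt{H_\kappa(y)}\,dy.$$
Hence $U$ is increasing there, and $U'(0)=\operatorname{arcosh}\sqrt{H_\kappa(0)}$ tends to $0$ as $\kappa\uparrow C(\sigma)$. Finally, on the same interval,
$$U''(x)=-\int(x-y)^{-2}\,d\mu(y)-D''(x)\le-1.\qquad∎$$

The scores are $2/\tau$ apart. The bound $m\le1/2$ is what allows us to approximate $\tau\mu$ by a set of distinct scores.

**Lemma 11.** *Fix $\kappa$, $\mu$, $U$ and $L$ as in Lemma 10, and let $\tau\to\infty$ through even values. There are sets $T\subset\mathcal X\cap[\alpha_\kappa-4/\tau,1]$, each made of $\lfloor\kappa\tau/2\rfloor$ disjoint pairs of adjacent scores, whose counting measures divided by $\tau$ converge weakly to $\mu$. Moreover, uniformly in $x\in\mathcal X$,*
$$w_\sigma(x)\prod_{t\in T\setminus\{x\}}|x-t|=\exp\big(\tau(U(x)+L)+o(\tau)\big),\tag{10}$$
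$$U(x)\ge-o(1)\ \text{ if }x\in T,\qquad U(x)\le o(1)\ \text{ if }x\notin T.\tag{11}$$

*Proof.* For $1\le j\le\tau/2$, the interval $I_j=(1-4j/\tau,\ 1-4(j-1)/\tau]$ contains two scores. Let $M_0=0$ and $M_j=\frac\tau2\,\mu(I_1\cup\dots\cup I_j)$. Then $0\le M_j-M_{j-1}\le1$. Put both scores of $I_j$ in $T$ if $\lfloor M_j\rfloor>\lfloor M_{j-1}\rfloor$. The claims about size, location and weak convergence follow.

A selected interval has positive mass, so it contains a point with $m>0$. An unselected interval has $M_j-M_{j-1}<1$, so it contains a point with $m<1/2$. Also $U(-1)\le0$. Lemma 10 and uniform continuity give (11).

For (10), replace $\log|x-y|$ by $\log\max(|x-y|,\epsilon)$. This changes $\int\log|x-y|\,d\mu(y)$ by $O(\epsilon)$, since $m$ is bounded. It changes $\frac1\tau\sum_{t\in T\setminus\{x\}}\log|x-t|$ by at most
$$\frac2\tau\sum_{1\le i\le\epsilon\tau/2}\log\frac{\epsilon\tau}{2i}\le\epsilon.$$
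The truncated kernels are equicontinuous, so for them weak convergence is uniform in $x$. Let $\epsilon\to0$ and apply (7). ∎

*Proof of Theorem 4.* Since $\delta_\tau$ is monotone in $\tau$, it suffices to treat even $\tau$, for which $0\in\mathcal X$. We may assume $k\le\tau+1$. Otherwise $\delta=1/2$ by Theorem 1, and for large $\tau$ this case arises only in part 2.

Write $C=C(\sigma)$. In each step below we apply Lemmas 10 and 11 with a parameter $\kappa'\in(0,C)$, and we put
$$f_0(x)=w_\sigma(x)\prod_{t\in T}(x-t).$$
The zeros come in adjacent pairs, so $f_0\ge0$ on $\mathcal X$. Since $\alpha_{\kappa'}>0$, the points of $T$ are positive and bounded away from $0$ for large $\tau$.

**Upper bound in part 1.** Take $\kappa'\in(\kappa,C)$, so that $|T|\ge k$ for large $\tau$. For $f=Pw_\sigma\in\mathcal V$ and $x\le0$, Lagrange interpolation of $P$ on $T$ gives
$$f(x)=\sum_{t\in T}f(t)\,\frac{f_0(x)}{(x-t)\,w_\sigma(t)\prod_{t'\in T\setminus\{t\}}(t-t')}.$$
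By (10), (11) and the monotonicity of $U$ on $[-1,0]$,
$$|f(x)|\le\|f\|_1\,e^{\tau U(0)+o(\tau)}.$$
Hence $\Delta(\mathcal V)\le e^{-\tau J(\kappa',\sigma)+o(\tau)}$. Apply Lemma 9 and let $\kappa'\downarrow\kappa$.

**Lower bound in part 1.** If $f\in\mathcal V$ is nonnegative and sums to $1$, then $\|f-\check f\|_1\le2(1-f(0))$. Lemma 9 then gives $\delta\ge f(0)/2$.

If $\kappa=0$, take $f=w_\sigma$ and use (7). Otherwise take $\kappa'\in(0,\kappa)$, so that $f_0\in\mathcal V$ for large $\tau$. By (10) and (11),
$$\sum_xf_0(x)\le e^{\tau L+o(\tau)},\qquad f_0(0)=e^{\tau(L-J(\kappa',\sigma))+o(\tau)}.$$
Normalize $f_0$ and let $\kappa'\uparrow\kappa$.

**Part 2.** We construct an element of $\mathcal V$ that is almost even and has a positive sum. We first move the peak of $f_0$ to the origin, and then remove its asymmetry.

Choose $\kappa'<C$ so close to $C$ that $\lambda:=U'(0)<(\kappa-C)/2$. Write $\alpha=\alpha_{\kappa'}\in(0,1)$ and $\ell=\lfloor\lambda\tau\rfloor$, and set
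$$f_1(x)=(1-x)^\ell\,\frac{f_0(x)}{f_0(0)}.$$
On $(-1,\alpha)$, the function $U(x)+\lambda\log(1-x)$ has second derivative at most $-1$, and its derivative vanishes at $0$. By (10), $f_1(x)\le e^{-\tau x^2/2+o(\tau)}$ for $x\le\alpha$.

For $x>\alpha$, either $f_1(x)=0$, or $U(x)\le U(\alpha)+o(1)$ by (11). Since $(1-x)^\ell\le(1-\alpha)^\ell$, we get $f_1(x)\le e^{-\tau\alpha^2/2+o(\tau)}$. Together these bounds give
$$0\le f_1(x)\le e^{-\tau\alpha^2x^2/2+o(\tau)}\qquad(x\in\mathcal X).\tag{12}$$

Next define
$$h(z)=z\operatorname{artanh}\sigma-\frac\ell\tau\operatorname{artanh}z-\frac1\tau\sum_{t\in T}\operatorname{artanh}\frac zt .$$
For large $\tau$, this function is odd, holomorphic and bounded on $|z|\le\alpha/2$, with a bound independent of $\tau$. For scores $|x|\le\alpha/2$ we have $f_1(x)/f_1(-x)=e^{2\tau h(x)}$. So $f_1e^{-\tau h}$ is even on these scores.

By weak convergence,
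$$h'(0)\to\operatorname{artanh}\sigma-\lambda-\int\frac{d\mu(y)}y=U'(0)-\lambda=0.$$
Hence there is a constant $K$ such that, for every $\rho\le\alpha/8$, we have $|h(z)|\le K\rho^3+o(1)$ on $|z|\le2\rho$. Put $\epsilon=\alpha^2\rho^2/4$, and fix $\rho$ so small that
$$K\rho^3<\epsilon/2\qquad\text{and}\qquad\epsilon<(\kappa-C)/2.$$

Let $R$ be the Taylor polynomial of $e^{-\tau h}$ at $0$ of degree $d=\lfloor\epsilon\tau\rfloor$, and let $f=Rf_1$. The polynomial factor of $f$ has degree at most $(\kappa'+\lambda+\epsilon)\tau$, which is less than $k$ for large $\tau$. So $f\in\mathcal V$.

By Cauchy's estimate, the $j$th Taylor coefficient of $e^{-\tau h}$ has modulus at most $B(2\rho)^{-j}$, where $B=e^{\epsilon\tau/2}$. Consequently,
$$|R(x)-e^{-\tau h(x)}|\le B\,2^{-d}\qquad\text{for }|x|\le\rho,$$
$$|R(x)|\le2B\,(|x|/\rho)^d\le2B\,e^{\tau\alpha^2x^2/4}\qquad\text{for }|x|>\rho.$$
The last step uses $\log v\le v^2$.

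Let $f_2$ equal $f_1e^{-\tau h}$ on the scores with $|x|\le\rho$, and zero elsewhere. It is even and nonnegative, and $f_2(0)=1$. By (12),
$$|f(x)-f_2(x)|\le\begin{cases}e^{-(\log2-1/2)\epsilon\tau+o(\tau)},&|x|\le\rho,\\ e^{-\epsilon\tau/2+o(\tau)},&|x|>\rho.\end{cases}$$
Thus $\|f-f_2\|_1\le e^{-c\tau}$ for large $\tau$, with $c=\epsilon/6$. It follows that $\sum_xf(x)\ge1/2$ and $\|f-\check f\|_1\le2e^{-c\tau}$. Normalizing $f$ and applying Lemma 9 gives $\delta\ge\frac12-e^{-c\tau}$. ∎

*Proof of Corollary 5.* Apply Theorem 4 with $\tau=\lfloor(1\pm\epsilon)k/C(\sigma)\rfloor$ for arbitrary $\epsilon\in(0,1)$, and use monotonicity in $\tau$. ∎

*Proof of Theorem 6.* For the upper bound we use hypercontractivity [20, Chapter 10]. If $P$ is a polynomial of degree $d$ in independent bits, each taking both values with probability at least $1/4$, then $\|P\|_{L^4}\le6^{d/2}\|P\|_{L^2}$. Hölder's inequality then gives $\|P\|_{L^2}\le6^d\|P\|_{L^1}$. For $X\sim w_\sigma$ and $\deg P<k$, the Cauchy–Schwarz and Hoeffding inequalities yield
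$$\mathbb E\big[|P(X)|\,\mathbb I[X\le0]\big]\le6^{k-1}e^{-\tau\sigma^2/4}\,\mathbb E|P(X)|.$$
Now apply Lemma 9. If $k>\tau+1$, the claimed upper bound exceeds $1$ and is trivial.

For the lower bound, let $\pi$ be fair for $k$ levels that are at most $\sin\theta_0$, where $0<\theta_0<\pi/2$. Let $b$ be its true positive rate. The entire function $G(\theta)=F_{\pi-b}(\sin\theta)$ has $k$ zeros in $(0,\theta_0]$. By (3) and Jensen's formula,
$$|G(0)|\le(\theta_0/r)^ke^{\tau r^2/2}\qquad\text{for every }r>0.$$
(For $r\le\theta_0$ this is trivial.) Taking $r^2=k/\tau$ gives $|F_\pi(0)-b|\le(e\tau\theta_0^2/k)^{k/2}$. The same bound holds with the false positive rate in place of $b$. Choose the levels in $[\sigma,\sin\theta_0]$ and let $\theta_0\downarrow\arcsin\sigma$.

For the last assertion, the upper bound shows that $O((k+\log(1/\delta))/\sigma^2)$ tests suffice. The lower bound shows that $\Omega(k/\sigma^2)$ are needed. A single group of level $\sigma$ already forces error at least
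$$\tfrac12\sum_x\min(w_\sigma,w_{-\sigma})\ge\tfrac14\Big(\sum_x\sqrt{w_\sigma w_{-\sigma}}\Big)^2=\tfrac14(1-\sigma^2)^\tau,$$
so $\Omega(\log(1/\delta)/\sigma^2)$ tests are needed as well. ∎

### A.3 Proofs from Section 4

*Proof of Theorem 7.* Let $\theta_0=\arcsin\sigma$ and $G(\theta)=F_\pi(\sin\theta)-F_\pi(\sigma)$. On the segment $[\theta_0,2\theta_0]$ we have $\sin\theta\in[\sigma,2\sigma)$, so $|G|\le\gamma$. On the disk $|\theta|\le2\theta_0$, equation (3) gives $|G|\le e^{2\tau\theta_0^2}\le e^{3\tau\sigma^2}$.

Let $c_0>0$ be the harmonic measure of the segment, seen from $0$, in the disk with that segment removed. By scaling, $c_0$ is an absolute constant. Subharmonicity of $\log|G|$ gives
$$|F_\pi(0)-F_\pi(\sigma)|\le\gamma^{c_0}e^{3\tau\sigma^2}.$$
The same argument applies at $-\sigma$. Add the two bounds. ∎

*Proof of Theorem 8.* Let $\Lambda(n)=\log(1/\Pr[\tau\ge n])$. It is nondecreasing, tends to infinity, and has $\Lambda(1)=0$. For $\xi,t>0$, define
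$$\omega(\xi)=\min_{n\ge1}\max\big(\Lambda(n),\,\xi^2/n\big),\qquad N(t)=\max\{n:\Lambda(n)\le t\}.$$
The function $\omega$ is nondecreasing, and $\omega(\xi)\le\xi^2$. Also $\omega(\xi)>t$ if and only if $\xi^2>tN(t)$. Two applications of Tonelli's theorem give
$$\int_0^\infty\frac{\omega(\xi)}{\xi^2}\,d\xi=\int_0^\infty\frac{dt}{\sqrt{tN(t)}}=2\sum_{n\ge2}\sqrt{\Lambda(n)}\,\Big(\frac1{\sqrt{n-1}}-\frac1{\sqrt n}\Big).$$
Hence $\Sigma<\infty$ if and only if $\int_1^\infty\omega(\xi)\xi^{-2}\,d\xi<\infty$.

**Part 1.** Put $\Omega(\xi)=2\omega(\xi)+4\log(1+\xi)$. This is nondecreasing and $\int_1^\infty\Omega(\xi)\xi^{-2}\,d\xi<\infty$, so $\sum_i2^{-i}\lceil\Omega(2^{i+1})\rceil<\infty$.

For each $i\ge i_0$, take $\lceil\Omega(2^{i+1})\rceil$ uniform variables on $[-e2^{-i},e2^{-i}]$, all independent, and let $Y$ be their total sum. For large $i_0$ we have $|Y|<\arcsin\sigma$. If $2^i\le\xi\le2^{i+1}$ with $i\ge i_0$, each variable of the $i$th batch contributes a factor of modulus at most $1/e$ to $\mathbb Ee^{\mathrm i\xi Y}$. Therefore $|\mathbb Ee^{\mathrm i\xi Y}|\le e^{-\Omega(\xi)}$ for $\xi\ge 2^{i_0}$. It follows that
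$$\mathbb E\operatorname{sign}\cos(\theta+Y)=\sum_{j\ge1}a_j\cos j\theta,\qquad|a_j|=O(e^{-\Omega(j)}).$$
Let $T_j$ be the Chebyshev polynomials, so that $T_j(\cos\theta)=\cos j\theta$. Then $\Phi(z)=\sum_ja_jT_j(z)$ equals $1$ on $[\sigma,1]$ and $-1$ on $[-1,-\sigma]$. We will build a bounded unbiased estimator of $\Phi$.

For $n\ge j$ tests, there is a unique $\psi$ with $F_\psi=T_j$. We claim that
$$|\psi|\le(n+1)e^{j^2/n}.\tag{13}$$
This is the bound of [25], and we include a short proof. Let $z=\cos\theta$, $v=|\operatorname{Im}\theta|$ and $t=(1+z)/(1-z)$. As in (3), $\cosh v=(1+|t|)/|1+t|$. For $p=j/n\le1$,
$$\sup_v\,(pv-\log\cosh v)=\tfrac{1+p}2\log(1+p)+\tfrac{1-p}2\log(1-p)\le p^2 .$$
Thus $|T_j(z)|\le e^{jv}\le e^{j^2/n}\cosh^nv$. By (2),
$$\Big|\sum_s\psi_s\binom nst^s\Big|\le e^{j^2/n}(1+|t|)^n .$$
Apply Cauchy's estimate on $|t|=s/(n-s)$, and use $\binom ns(s/n)^s(1-s/n)^{n-s}\ge1/(n+1)$. This gives (13) for $0<s<n$. At the two ends, $|\psi_s|=|T_j(\pm1)|=1$.

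Next, choose integers $n_j\in[j,j^2]$ with
$$\Lambda(n_j)+j^2/n_j\le2\omega(j)+O(1).$$
To see that this is possible, note that convergence of the integral and monotonicity imply $\omega(j)=o(j)$. So a minimizer in the definition of $\omega(j)$ is at least $j$ for large $j$. If it exceeds $j^2$, replace it by $j^2$. For the finitely many remaining $j$, take $n_j=j$; here $\Lambda(j)$ is finite because $\Sigma<\infty$.

Let $\Psi_j$ be the estimator of $T_j$ from (13), applied to the first $n_j$ tests, and set
$$\Psi=\sum_{j\ge1}a_j\,e^{\Lambda(n_j)}\,\mathbb I[\tau\ge n_j]\,\Psi_j .$$
This uses only the $\tau$ tests given. The $j$th term is $O(j^{-2})$ uniformly over all outcomes, so $|\Psi|\le M$ for a constant $M$. Since $\tau$ is independent of the results, $\Psi$ has mean $\Phi(z)$ when tests are passed with probability $(1+z)/2$.

Accept with probability $\frac12+\frac{\Psi}{2M}$. At every level in $[\sigma,1)$, this gives $\mathrm{TPR}=\frac12+\frac1{2M}$ and $\mathrm{FPR}=\frac12-\frac1{2M}$.

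**Part 2.** We use Beurling's theorem [3; 17, Chapter VII]: *if a finite complex measure $\nu$ on $\mathbb R$ satisfies*
$$\int_1^\infty\xi^{-2}\log|\nu|([\xi,\infty))\,d\xi=-\infty,$$
*and its Fourier transform vanishes on an open interval, then $\nu=0$.*

Let $F(z)$ be the acceptance probability, averaged over the lottery, when tests are passed with probability $(1+z)/2$. Suppose that $F=b$ on an open interval. The function $G(\theta)=F(\sin\theta)-b$ is continuous and periodic, and it vanishes on an open interval.

Condition on $\tau=n$ and shift the contour in the $j$th Fourier coefficient by $|j|/n$. By (3), this coefficient has modulus at most $e^{-j^2/(2n)}$. Hence $|\widehat G(j)|\le\mathbb Ee^{-j^2/(2\tau)}$.

For $j\ge1$ and $0<t<\omega(j)$, we have $j^2>tN(t)$ and $\Pr[\tau>N(t)]<e^{-t}$. Splitting the expectation at $N(t)$ and letting $t\uparrow\omega(j)$ gives
$$|\widehat G(\pm j)|\le2e^{-\omega(j)/2}.$$

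Convolve $G$ with a smooth probability density of small support. The result still vanishes on an open interval. Its Fourier coefficients are absolutely summable, and the sum of their moduli over $j\ge\xi$ is $O(e^{-\omega(\xi)/2})$. Regard these coefficients as a measure on $\mathbb Z$. Since $\int_1^\infty\omega(\xi)\xi^{-2}\,d\xi=\infty$, Beurling's theorem shows that the convolution is identically zero. Shrinking the support of the density gives $G\equiv0$, so $F\equiv b$ on $[-1,1]$. ∎
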